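# Lattice Privacy Is the Exact Limit of Regular Time-Invariant Defenses Against Exponentially Unbounded Attacks in a Masked Consensus Model of DC Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang et al. combine vanishing output masks with adaptive secondary control to make a DC microgrid (MG) both private and resilient to exponentially unbounded false data injection (EU-FDI) attacks. We determine how much perfect privacy this architecture can offer in their first-order consensus model, on a connected bidirectional network. The attacker may inject at every converter and reads at least one transmitted signal. Two choices of initial states and smooth masks are *indistinguishable* if no attack makes the intercepted signals differ. We treat all public time-invariant controllers of the neighborhood error that regulate in the absence of attacks and are *regular*: locally Lipschitz, free of finite escape, and smooth with positive feedthrough at large errors.

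Every converter obeys a dichotomy. If its controller is linear, the attack $e^{\kappa t}$ with large $\kappa$ makes the error grow at the rate of the attack. If it is nonlinear, its indistinguishable initial values lie in an arithmetic progression. For fixed nonlinear controllers and almost all coupling gains, no two initial states are indistinguishable. The limit is attained. We construct a smooth time-invariant controller that meets a prescribed asymptotic error bound under every EU-FDI attack. With integer weights and gains, it hides each converter that is untapped, or has an untapped neighbor, within an arbitrarily fine infinite progression.

**Index Terms:** Attack-resilient control, DC microgrid, FDI attack, fundamental limits, output mask, privacy.

## I. Introduction

Distributed secondary control of a DC MG restores the voltage and shares the load through messages between neighboring converters. After feedback linearization, it is commonly studied as a first-order leader-follower consensus problem [1], [2]. The control inputs can be corrupted, and the messages can disclose operating data.

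Adaptive defenses against unbounded input attacks were developed in [2]. Zhang, Rajabinezhad, Wang, Zhao, and Zuo [1] address exponentially growing attacks with an exponential adaptive gain, and add Altafini's output masks [3] to conceal the initial states. Later work treats EU-FDI attacks on nonlinear plants [4], [5]. In [1], privacy is inferred from properties of the mask, independently of the controller.

The privacy of perturbed linear consensus against passive observers is well understood. Roughly, an agent is exposed when the observer sees all of its incoming and outgoing signals [6], [7]; see [8] for a recent dynamic version. Altafini [3] uses a related neighborhood condition for nonlinear networks. Active adversaries are studied for particular linear-equation solvers in [9], and for controller-state estimation in [10]. We know of no earlier result that limits privacy across a general class of resilient controllers.

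This paper gives such a limit and shows that it is exact. The results concern the reduced model of Section II and the regular controllers and indistinguishability notion of Section III-A. The contributions are as follows.

1. Indistinguishability at one tapped signal forces a translation symmetry of every controller in the network (Theorem 1).
2. A time-invariant controller is either linear or has a cyclic group of such symmetries (Theorem 2). Resilience therefore confines the uncertainty about each initial state to an arithmetic progression, and for almost all coupling gains to a point (Theorem 3).
3. An explicit time-invariant resilient controller retains exactly the lattice points of the uncertainty set of the standard linear protocol. The spacing can be prescribed (Theorem 4).

The notion of indistinguishability is that of Hermann and Krener [11]. One step of Theorem 1 adapts the relative-degree argument for invertibility [12]. Invariance under pointwise input transformations is studied in [13], [14], whereas our symmetries add a function of time to the input. Theorem 2 uses Titchmarsh's convolution theorem [15] and the idea of delta modulation.

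Section II describes the model. Section III formulates the problem, presents the controller, and proves the results. Section IV gives an example, and Section V concludes.

*Notations:* $\|\cdot\|$ is the maximum norm or its induced matrix norm, and $\mathbf 1_N$ is the all-ones vector. The communication graph has Laplacian $\mathcal L$ and pinning matrix $\mathcal G=\operatorname{diag}(g_i)$, with $g_i\ge0$. A *signal* is a locally bounded measurable function on $[0,\infty)$, identified up to null sets. The operator $S_\tau$ delays a signal by $\tau\ge 0$ and pads it with zeros. A *bounded limit* on $[0,T]$ is the almost-everywhere limit of a uniformly bounded sequence. Smooth means $C^\infty$. Primes label a second scenario and never denote derivatives.

## II. Masked Cooperative Secondary Control

In [1], converter $i$ is described by $\Theta_i=\bar V_i+R_i^{\rm vir}I_i$. Let $x_i=\Theta_i-\Theta_{\rm ref}$ be its regulation error. The reduced model is

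$$
\dot x_i=u_i+\delta_i,\qquad y_i=h_i(t,x_i),\qquad \zeta=-Hy,\qquad H=\operatorname{diag}(c_i)(\mathcal L+\mathcal G). \tag{1}
$$

Here $\delta_i$ is the injection, $y_i$ the transmitted signal, $\zeta_i$ the neighborhood error, and $c_i>0$ the coupling gain. The electrical network is not modeled further.

**Assumption 1.** There are $N\ge2$ converters, their graph is bidirectional and connected, and some $g_i$ is positive.

Then $\mathcal L+\mathcal G$ is a positive definite irreducible M-matrix. Hence every principal submatrix of $H$ is nonsingular, and every entry of $H^{-1}$ is positive.

**Definition 1 (Masks and scenarios).** A *mask* is a smooth function $h_i(t,x)$ such that $\partial_xh_i$ lies between two positive constants, $|\partial_th_i|\le C(1+|x|)$ for some $C$, and

$$
\sup_{x\in\mathbb R}\frac{|h_i(t,x)-x|}{1+|x|}\to0\quad\text{as }t\to\infty .
$$

A *scenario* $\Sigma=(x(0),h_1,\dots,h_N)$ is a choice of initial states and masks.

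**Remark 1.** As in [3], the form of the mask is secret. In [1], voltage and current are masked separately, and the analysis uses their weighted sum. When the two positive multiplicative factors coincide, this sum minus $\Theta_{\rm ref}$ is an affine mask of $x_i$ in the sense of Definition 1.

Put $\nu=H^{-1}\mathbf 1_N$ and $W=\max_i|x_i|/\nu_i$. An index attaining the maximum is called *extremal*.

**Lemma 1.** There is a function $\eta(t)\to0$, depending only on $H$ and the masks, such that every extremal index satisfies

$$
-\operatorname{sgn}(x_i)\,\zeta_i\ge W-\eta(t)(1+W).
$$

*Proof.* The off-diagonal entries of $H$ are nonpositive, so $\operatorname{sgn}(x_i)(Hx)_i\ge W(H\nu)_i=W$. Definition 1 bounds $\|H(y-x)\|$ by $\eta(t)(1+W)$. ∎

## III. Limits of Attack-Resilient Privacy-Preserving Control

### A. Problem Formulation

**Definition 2 (EU-FDI attack).** An *attack* is a continuous function $\delta$ with $\|\delta(t)\|\le Me^{\kappa t}$ for some $M,\kappa>0$. A protocol is *resilient* if $x$ is bounded for each scenario and each attack.

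**Definition 3 (Controllers).** Converter $i$ uses a publicly known controller

$$
\dot z_i=F_i(z_i,\zeta_i),\qquad u_i=U_i(z_i,\zeta_i),\qquad z_i(0)=z_i^0\in\mathbb R^{n_i}, \tag{2}
$$

with input-output map $u_i=\mathcal C_i(\zeta_i)$. It is *regular* if:

- $F_i$ and $U_i$ are locally Lipschitz, and $z_i$ exists for all time under every input signal;
- for some $\bar\zeta\ge0$, both maps are smooth and $\partial_\zeta U_i>0$ on the region $|\zeta_i|>\bar\zeta$.

It is *time-invariant* if it starts at rest, that is, $F_i(z_i^0,0)=0$ and $U_i(z_i^0,0)=0$. In that case $\mathcal C_i(0)=0$ and $\mathcal C_iS_\tau=S_\tau\mathcal C_i$. It is *linear* if $\mathcal C_i$ is a linear map.

We use the following consequence of Gronwall's inequality. If the inputs of a locally Lipschitz system converge boundedly on $[0,T]$, and the limiting solution exists there, then the states converge uniformly. In particular, $\mathcal C_i$ preserves bounded limits.

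**Assumption 2.** In every scenario, the solution of (1) and (2) exists for all time under every attack, and $x(t)\to0$ when $\delta=0$.

**Remark 2.** The protocol of [1] is

$$
u_i=e^{\xi_i}\zeta_i,\qquad \dot\xi_i=\alpha_i|\zeta_i|-\beta_i(\xi_i-\hat\xi_i),\qquad \dot{\hat\xi}_i=\rho_i(\xi_i-\hat\xi_i).
$$

It is regular, and it is time-invariant when $\hat\xi_i(0)=\xi_i(0)$. For other initializations, including the one in the experiments of [1], only Theorem 1 below applies. The protocol also satisfies Assumption 2. At an index maximizing $|y_i|$ we have $y_iu_i\le0$, which excludes finite escape. The gains are bounded below, so Lemma 1 gives convergence when $\delta=0$.

**Definition 4 (Indistinguishability).** Fix a nonempty set $\mathcal O$ of tapped converters. Scenarios $\Sigma$ and $\Sigma'$ are *indistinguishable* if $y_o\equiv y_o'$ for every $o\in\mathcal O$ under every attack. The *uncertainty set* of $\Sigma$ is

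$$
\mathcal U(\Sigma)=\{x'(0)-x(0):\ \Sigma'\text{ is indistinguishable from }\Sigma\}.
$$

**Remark 3.** This is a notion of perfect privacy, with the secrets fixed before the attack is chosen. If two scenarios are distinguishable, the attack that separates them may depend on the pair. We do not claim that one experiment decodes the state, or that the difference survives measurement noise. By $L^1$ approximation, the separating attack can be taken smooth and compactly supported in $(0,\infty)$. It then satisfies the literal bound $|\delta_i|\le e^{\kappa_it}$ of [1] for some $\kappa_i$.

**Problem.** *How large can $\mathcal U(\Sigma)$ be for a resilient protocol with regular time-invariant controllers?*

### B. Lattice-Private Attack-Resilient Controller Design

Choose a spacing $\Delta>0$ and a tolerance $b\ge0$. Let $\chi:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,0]$, positive on $(0,\infty)$, and equal to one on $[1,\infty)$. Let $\omega:\mathbb R\to[0,1]$ be smooth and vanish exactly on $[-b,b]$. Each converter runs the filter

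$$
\begin{aligned}
\dot w_i&=\zeta_i, &
\dot\sigma_i&=(2-\sigma_i)\Big(\sigma_i+\sin^2\frac{\pi(\zeta_i+w_i)}{\Delta}\Big),\\
\dot r_i&=-r_i+\zeta_i\,\frac{d}{dt}\chi(\sigma_i),\quad &
\hat\zeta_i&=\chi(\sigma_i)\zeta_i-r_i,
\end{aligned} \tag{3}
$$

followed by

$$
\dot\xi_i=\xi_i+\omega(\hat\zeta_i),\qquad u_i=\zeta_i+e^{\xi_i}\hat\zeta_i . \tag{4}
$$

All four states start at zero.

**Remark 4.** The filter output $\hat\zeta_i$ approaches $\zeta_i$, so it can drive a high-gain defense. Yet it is exactly unchanged when an integer multiple of $\Delta e^{-t}$ is added to $\zeta_i$. The adaptive gain therefore carries no information about that integer.

### C. Main Results

The first result does not require time invariance.

**Theorem 1 (Indistinguishability forces symmetry).** *Let Assumptions 1 and 2 hold, and let all controllers be regular. Suppose $\Sigma$ and $\Sigma'$ are indistinguishable, and put $p=\zeta'-\zeta$ and $q=u'-u$ along their attack-free solutions. Then $p$ is $C^1$, $(H^{-1}p)_o\equiv0$ for $o\in\mathcal O$, and for every converter $j$,*

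$$
\mathcal C_j(v+p_j)=\mathcal C_j(v)+q_j\quad\text{for every signal }v, \tag{5}
$$

$$
x_j'(0)-x_j(0)=-\lim_{T\to\infty}\int_0^Tq_j\,dt . \tag{6}
$$

*Proof.* The statements about $p$ follow from $p=-H(y'-y)$, and (6) follows from $x,x'\to0$. To prove (5), fix $o\in\mathcal O$, and let $\operatorname{dist}(i)$ be the graph distance from $o$ to $i$. Take one $\bar\zeta$ for all controllers.

*Step 1: The attack makes $x$ a free input.* Under a common attack, put $D=x'-x$. The state $s=(D,z,z')$ satisfies

$$
\begin{gathered}
\dot D_i=U_i(z_i',\zeta_i')-U_i(z_i,\zeta_i),\qquad \dot z_i=F_i(z_i,\zeta_i),\qquad \dot z_i'=F_i(z_i',\zeta_i'),\\
\zeta=-Hh(t,x),\qquad \zeta'=-Hh'(t,x+D).
\end{gathered} \tag{7}
$$

Write this as $\dot s=f(t,s,x)$. We keep $s(0)$ fixed and regard $x$ as the input. Define

$$
\Phi_0(t,s,x)=h_o'(t,x_o+D_o)-h_o(t,x_o).
$$

On a compact interval, every $C^1$ path $x$ with the correct initial value is produced by the continuous attack $\delta=\dot x-u$. Thus $\Phi_0$ vanishes along it. Every signal is a bounded limit of such paths. Hence, for every input signal, $\Phi_0=0$ almost everywhere on the interval where the solution of (7) exists.

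Let $\mathcal R_t$ be the set of states of (7) reachable at time $t$.

*Step 2: Derivatives of $\Phi_0$.* Let $\Omega$ be the relatively open set of triples $(t,s,x)$ at which all $|\zeta_i|$ and $|\zeta_i'|$ exceed $\bar\zeta$. The field $f$ is smooth on $\Omega$. We need the following property.

(P) Given a compact set $\mathcal K$ of pairs $(t,s)$, an index $l$, and a value $x_l$, the other entries of $x$ can be chosen so that $\mathcal K\times\{x\}\subset\Omega$.

To see this, take $x_i=R^i$ for $i\ne l$. Every row of $H$ has at least two nonzero entries, and hence one outside column $l$. As $R\to\infty$, the term with the highest such index dominates in both $\zeta$ and $\zeta'$, because the mask slopes lie between positive constants.

On $\Omega$, define

$$
\Phi_{k+1}=\partial_t\Phi_k+(\partial_s\Phi_k)f .
$$

By induction, $\Phi_k$ depends on $s$ only through the $D_i$ with $\operatorname{dist}(i)\le k$ and the $z_i,z_i'$ with $\operatorname{dist}(i)<k$. Moreover,

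$$
\partial_{D_l}\Phi_k>0\quad\text{when }\operatorname{dist}(l)=k. \tag{8}
$$

Indeed, write $m_l=\partial_xh_l(t,x_l)$ and $m_l'=\partial_xh_l'(t,x_l+D_l)$. Then $\partial_{D_o}\Phi_0=m_o'>0$. For $\operatorname{dist}(l)=k+1$,

$$
\partial_{D_l}\Phi_{k+1}=\sum_{\operatorname{dist}(i)=k}(\partial_{D_i}\Phi_k)\;\partial_\zeta U_i(z_i',\zeta_i')\,(-H_{il})\,m_l'>0 .
$$

Now let $s\in\mathcal R_t$ and $(t,s,x)\in\Omega$. Continue the solution with the constant input $x$. Then $\Phi_0$ vanishes for a short time, and its $k$th right derivative is $\Phi_k$. Therefore

$$
\Phi_k(t,s,x)=0\quad\text{for all }k,\text{ whenever }s\in\mathcal R_t\text{ and }(t,s,x)\in\Omega . \tag{9}
$$

Next continue with a different constant input $\tilde x$. The resulting states are reachable, so (9) holds along them for a short time with the third argument still equal to $x$. Differentiating in time gives

$$
\partial_t\Phi_k(t,s,x)+\partial_s\Phi_k(t,s,x)\,f(t,s,\tilde x)=0 .
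$$

Differentiating this in $\tilde x$ at $\tilde x=x$ gives $(\partial_s\Phi_k)\,\partial_xf=0$.

*Step 3: The masks differ by a translation.* The field $f$ depends on $x$ only through $\zeta$ and $\zeta'$. At a point as in (9), define row vectors by

$$
\mu_i=-(\partial_s\Phi_k)\,\partial_{\zeta_i}f,\qquad \mu_i'=(\partial_s\Phi_k)\,\partial_{\zeta_i'}f .
$$

The last identity of Step 2 becomes

$$
(\mu'H)_l\,m_l'=(\mu H)_l\,m_l\quad\text{for all }l. \tag{10}
$$

Both vectors are supported on the ball $B_k=\{i:\operatorname{dist}(i)\le k\}$. When $\operatorname{dist}(i)=k$, (8) gives $\mu_i=(\partial_{D_i}\Phi_k)\,\partial_\zeta U_i(z_i,\zeta_i)>0$.

We show by induction that $m'=m$ on $B_k$. For $k=0$, differentiate (9) in $x_o$. Suppose the claim holds for $k$. Then (10) shows that $(\mu'-\mu)H$ vanishes on $B_k$. The principal submatrix of $H$ on $B_k$ is nonsingular, so $\mu'=\mu$. If $\operatorname{dist}(l)=k+1$, then

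$$
(\mu H)_l=\sum_{\operatorname{dist}(i)=k}\mu_iH_{il}<0,
$$

and (10) gives $m_l'=m_l$.

By (P), the equality $m_l'=m_l$ holds for every real $x_l$ whenever $s\in\mathcal R_t$. Integrating in $x_l$,

$$
h_l'(t,x_l+D_l)-h_l(t,x_l)=E_l(t,D_l),\qquad E_l(t,D_l):=h_l'(t,D_l)-h_l(t,0).
$$

Thus every solution of (7) satisfies

$$
\zeta'=\zeta-HE(t,D). \tag{11}
$$

The map $x\mapsto\zeta$ is a bijection of signals, so we may now use $\zeta$ as the free input.

*Step 4: $D$ does not depend on the input.* Let $D^0$ be the attack-free difference, so that $p=-HE(t,D^0)$ and $q=\dot D^0$. Suppose an input $\zeta$ has a global solution $s$ with $D=D^0$. Let $\tilde\zeta$ differ from $\zeta$ only in coordinate $l$, and let its solution $\tilde s$ exist on $[0,T]$.

Choose a compact convex set containing both solutions on $[0,T]$. By (P), one constant vector $x$ places this whole set in $\Omega$ for all $t\le T$. With $k=\operatorname{dist}(l)$, the function $\Phi_k(t,\cdot,x)$ vanishes at both $s(t)$ and $\tilde s(t)$. It does not depend on $z_l$ or $z_l'$. By (8), its $D_l$-derivative has a positive lower bound on this set. The mean value theorem gives

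$$
|\tilde D_l-D_l|\le C\|\tilde s_{-l}-s_{-l}\|,\qquad s_{-l}:=(D_i,z_i,z_i')_{i\ne l}.
$$

By (11), the equations for $s_{-l}$ involve only $t$, $s_{-l}$, $D_l$, and the common inputs $\zeta_i$ with $i\ne l$. They are locally Lipschitz. Gronwall's inequality gives $\tilde s_{-l}=s_{-l}$, and hence $\tilde D=D^0$. The controller states are then driven by the signals $\tilde\zeta$ and $\tilde\zeta+p$, so $\tilde s$ exists for all time.

Starting from the attack-free input and changing one coordinate at a time, we obtain $D=D^0$ for every input. The equation for $\dot D_j$ in (7) is now (5). ∎

For a time-invariant controller $\mathcal C$, define

$$
\Gamma(\mathcal C)=\{p\in C^1[0,\infty):\ \mathcal C(v+p)=\mathcal C(v)+\mathcal C(p)\text{ for every signal }v\}.
$$

This is an additive group, and $\mathcal C$ is additive on it. If $\mathcal C_j$ is time-invariant, taking $v=0$ in (5) gives $q_j=\mathcal C_j(p_j)$ and $p_j\in\Gamma(\mathcal C_j)$.

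**Lemma 2 (Titchmarsh [15]).** *If $f,g\in L^1[0,T]$ and $f*g=0$ almost everywhere on $[0,T]$, then there are $t_1,t_2\in[0,T]$ with $t_1+t_2\ge T$ such that $f=0$ almost everywhere on $[0,t_1]$ and $g=0$ almost everywhere on $[0,t_2]$.*

**Theorem 2 (Rigidity).** *If a regular time-invariant controller $\mathcal C$ is not linear, then $\Gamma(\mathcal C)=\mathbb Zp^*$, where either $p^*\equiv0$ or $p^*(0)\ne0$.*

*Proof.* Let $\Lambda$ be the group of finite sums $\sum_kS_{\tau_k}p_k$ with $p_k\in\Gamma(\mathcal C)$. Order the delays increasingly. Time invariance gives

$$
\mathcal C\Big(\sum_kS_{\tau_k}p_k\Big)
=S_{\tau_1}\mathcal C\Big(p_1+\sum_{k\ge2}S_{\tau_k-\tau_1}p_k\Big)
=S_{\tau_1}\mathcal C(p_1)+\mathcal C\Big(\sum_{k\ge2}S_{\tau_k}p_k\Big).
$$

By induction, this equals $\sum_kS_{\tau_k}\mathcal C(p_k)$. Hence $\mathcal C$ is additive on $\Lambda$.

Fix $T$ and restrict all signals to $[0,T]$, as causality allows. For a group $A$ of signals, let $A^+$ be the group of its bounded limits. Additivity of $\mathcal C$ passes from $A$ to $A^+$. If $\mathcal C$ is additive on all signals, then it is linear, because it preserves bounded limits. We show that this happens in two cases.

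*Case 1: Some nonzero $p\in\Gamma(\mathcal C)$ has $p(0)=0$.* Let $[0,\ell]$ be the largest initial interval on which $p$ vanishes, and take $T>\ell$. The extension of $p$ by zero is Lipschitz on $(-\infty,T]$. For $\lambda>0$, therefore,

$$
n\,(S_\tau p-S_{\tau+\lambda/n}\,p)\to\lambda S_\tau\dot p
$$

boundedly as $n\to\infty$ through the integers. So $\Lambda^+$ contains the real span of the functions $S_\tau\dot p$. Since $S_\tau p=\int_\tau^TS_\theta\dot p\,d\theta$ on $[0,T]$, Riemann sums show that $\Lambda^{++}$ contains the real span of the functions $S_\tau p$.

The functions $S_\tau\dot p$ span a dense subspace of $L^1[\ell,T]$. Indeed, if $g\in L^\infty[0,T]$ annihilates all of them, then $\dot p*g(T-\cdot)=0$ on $[0,T]$. Lemma 2 then gives $g=0$ almost everywhere on $[\ell,T]$.

After integration, the span of the $S_\tau p$ uniformly approximates every Lipschitz function vanishing on $[0,\ell]$. Every signal vanishing on $[0,\ell]$ is a bounded limit of such functions. Hence $\mathcal C$ is additive on signals of the form $S_\ell v$. Since $T$ is arbitrary and $\mathcal CS_\ell=S_\ell\mathcal C$, it is additive on all signals.

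*Case 2: The values $p(0)$, $p\in\Gamma(\mathcal C)$, are dense in $\mathbb R$.* Choose $p\in\Gamma(\mathcal C)$ with $p(0)=\epsilon>0$ arbitrarily small. Let $v$ be Lipschitz with $v(0)=0$, and let $K>0$ be a Lipschitz constant for both $v$ and $p$ on $[0,T]$.

Start with $\hat v=0$. Whenever $v-\hat v$ reaches $\pm\epsilon$, say at time $\tau$, add $\pm S_\tau p$ to $\hat v$. This resets the error to zero without changing the past. After $n$ resets, the error has Lipschitz constant at most $(n+1)K$. The next reset is therefore at least $\epsilon/((n+1)K)$ later. The harmonic series diverges, so only finitely many resets occur in $[0,T]$.

Thus $\hat v\in\Lambda$ and $|v-\hat v|\le\epsilon$. It follows that $v\in\Lambda^+$, and so $\Lambda^{++}$ contains every signal.

If $\mathcal C$ is not linear, neither case occurs. Then $p\mapsto p(0)$ is an isomorphism of $\Gamma(\mathcal C)$ onto a subgroup of $\mathbb R$ that is not dense. Such a subgroup is cyclic. ∎

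**Theorem 3 (Limit on privacy and resilience).** *Let Assumptions 1 and 2 hold, let all controllers be regular and time-invariant, and let $\mathcal O\ne\emptyset$.*

*(a) If $\mathcal C_j$ is linear, there is $L>0$, depending only on controller $j$, with the following property. For $\kappa\ge2L$, in every scenario, any attack with $\delta_j=e^{\kappa t}$ gives*

$$
\limsup_{t\to\infty}e^{-\kappa t}\|x(t)\|\ \ge\ \frac1{\kappa+2L\|H\|}. \tag{12}
$$

*(b) If $\mathcal C_j$ is not linear, there is $\Delta_j\ge0$, depending only on controller $j$, such that $d_j\in\Delta_j\mathbb Z$ for every $\Sigma$ and every $d\in\mathcal U(\Sigma)$.*

*(c) Fix $\mathcal L$, $\mathcal G$, and $N$ nonlinear controllers. There is a Lebesgue null set of gain vectors $(c_1,\dots,c_N)$ outside which $\mathcal U(\Sigma)=\{0\}$ for every $\Sigma$, whenever Assumption 2 holds.*

*In particular, a resilient protocol in this class satisfies $\mathcal U(\Sigma)\subset\Delta_1\mathbb Z\times\dots\times\Delta_N\mathbb Z$.*

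*Proof.* (a) Choose $L$ so that $\|F_j\|$ and $|U_j|$ are at most $L(\|z_j-z_j^0\|+|\zeta_j|)$ near $(z_j^0,0)$. On a compact interval, the input $v/n$ keeps the controller in this neighborhood when $n$ is large. Gronwall's inequality and $\mathcal C_j(v)=n\,\mathcal C_j(v/n)$ then give

$$
|\mathcal C_j(v)(t)|\le L|v(t)|+L^2\int_0^te^{L(t-\tau)}|v(\tau)|\,d\tau .
$$

Let $A$ be the left side of (12), which we may assume finite. Definition 1 gives $\limsup e^{-\kappa t}|\zeta_j|\le\|H\|A$. Hence

$$
\limsup_{t\to\infty} e^{-\kappa t}|u_j|\le\Big(L+\frac{L^2}{\kappa-L}\Big)\|H\|A\le2L\|H\|A .
$$

Integrating $\dot x_j=u_j+e^{\kappa t}$ yields $A\ge(1-2L\|H\|A)/\kappa$, which is (12).

(b) By Theorems 1 and 2, $p_j=n\,p_j^*$ and $q_j=n\,\mathcal C_j(p_j^*)$ for some integer $n$. If the improper integral $\int_0^\infty\mathcal C_j(p_j^*)\,dt$ converges, let $\Delta_j$ be its absolute value and apply (6). Otherwise (6) forces $n=0$, and we take $\Delta_j=0$.

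(c) Write $p_l=k_lp_l^*$ with $k_l\in\mathbb Z$. For $o\in\mathcal O$, Theorem 1 gives

$$
0=(H^{-1}p(0))_o=\sum_l\big[(\mathcal L+\mathcal G)^{-1}\big]_{ol}\;k_l\,p_l^*(0)\,c_l^{-1}.
$$

If $p\not\equiv0$, some $k_lp_l^*(0)$ is nonzero, by Theorem 2. All entries of $(\mathcal L+\mathcal G)^{-1}$ are positive. So $(c_1^{-1},\dots,c_N^{-1})$ lies on one of countably many hyperplanes, which do not depend on the scenarios. Outside this null set, $p\equiv0$. Then $q\equiv0$, and (6) gives $x'(0)=x(0)$. ∎

**Remark 5.** With no control at all, the attack in (a) gives $x_j\sim e^{\kappa t}/\kappa$. The ratio of (12) to this benchmark tends to one as $\kappa\to\infty$. Within this class, perfectly hiding even one converter's initial state in an interval leaves the network asymptotically no better defended against fast attacks than an uncontrolled one.

The lattice left open by Theorem 3 does occur.

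**Theorem 4 (The limit is attained).** *Under Assumption 1, the controller (3), (4) is smooth, regular, and time-invariant, and it satisfies Assumption 2. Moreover:*

*(a) For every scenario and every attack, $\limsup_{t\to\infty}\|x(t)\|\le b\,\|H^{-1}\|$.*

*(b) For every scenario and every nonempty $\mathcal O$,*

$$
\mathcal U(\Sigma)=\{d\in\Delta\mathbb Z^N:\ (H^{-1}d)_o=0\text{ for all }o\in\mathcal O\}. \tag{13}
$$

*In particular, suppose that $H$ has integer entries and that $l\notin\mathcal O$ is either $j$ or a neighbor of $j$. Then every value in $x_j(0)+\Delta H_{jl}\mathbb Z$ occurs in a scenario indistinguishable from $\Sigma$.*

*Proof.* The controller is smooth and starts at rest, and $\partial_\zeta U_i=1+e^{\xi_i}\chi(\sigma_i)>0$. For every input, $\sigma_i$ is nondecreasing, $0\le\sigma_i\le2$, and $0\le\xi_i\le e^t$. Given these bounds, the remaining equations have linear growth on bounded time intervals. Solutions are therefore global, both for the controller alone and in closed loop.

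(a) We first show that $\hat\zeta_i-\zeta_i\to0$ along every closed-loop solution. If $\sigma_i\equiv0$, the continuous function $\zeta_i+w_i$ is a constant $n\Delta$. Then $\zeta_i=n\Delta e^{-t}$ and $\hat\zeta_i\equiv0$. Otherwise $\sigma_i$ becomes positive. It reaches one in finite time, because $\dot\sigma_i\ge\sigma_i$ while $\sigma_i\le1$. From then on, $\hat\zeta_i-\zeta_i=-r_i$ and $\dot r_i=-r_i$.

Let $B>B_1>0$. By Lemma 1, at all sufficiently large times with $W\ge B$, every extremal index satisfies

$$
-\operatorname{sgn}(x_i)\zeta_i\ge B_1,\qquad -\operatorname{sgn}(x_i)\hat\zeta_i\ge B_1. \tag{14}
$$

If $\delta=0$, the upper right derivative of $W$ is then at most $-B_1/\|\nu\|$. Thus $W\le B$ eventually. Since $B$ is arbitrary, Assumption 2 holds.

Under an attack, take $B>B_1>b$. If $\xi_i\equiv0$, then $|\hat\zeta_i|\le b$ at all times, so (14) cannot hold for $i$. For every other $i$, the inequality $\dot\xi_i\ge\xi_i$ gives $\xi_i\ge\epsilon e^t$ eventually, for some $\epsilon>0$. At large times with $W\ge B$, every extremal index therefore satisfies

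$$
\operatorname{sgn}(x_i)\,\dot x_i\le-B_1\exp(\epsilon e^t)+Me^{\kappa t}\le-1 .
$$

Hence $\limsup W\le b$. Finally, $\|x\|\le\|\nu\|W$ and $\|\nu\|=\|H^{-1}\|$.

(b) We compute $\Gamma(\mathcal C)$, dropping the index $i$. Add $n\Delta e^{-t}$ to any input, with $n\in\mathbb Z$. Then $w$ increases by $n\Delta(1-e^{-t})$. So $\zeta+w$ increases by $n\Delta$, and $\sigma$ is unchanged. Substitution in (3), with $\chi(0)=0$, shows that $r$ increases by $n\Delta\chi(\sigma)e^{-t}$. Consequently $\hat\zeta$ and $\xi$ are unchanged, and

$$
\mathcal C(v+n\Delta e^{-t})=\mathcal C(v)+n\Delta e^{-t}. \tag{15}
$$

Now let $p=\lambda e^{-t}$ with $\lambda\notin\Delta\mathbb Z$. Under this input, $\sigma(1)>0$ and $r=\chi(\sigma)p$. Thus $\hat\zeta\equiv0$ and $\mathcal C(p)=p$. The input $v=S_1(\Delta e^{-t})$ also has $\mathcal C(v)=v$. Under $v+p$, however, $\hat\zeta(1^+)=\chi(\sigma(1))\Delta\ne0$. Hence $p\notin\Gamma(\mathcal C)$, and $\mathcal C$ is not linear.

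By Theorem 2, $\Gamma(\mathcal C)$ is cyclic. It contains $\Delta e^{-t}$, so its generator is a multiple of $e^{-t}$. Therefore $\Gamma(\mathcal C)=\mathbb Z\,\Delta e^{-t}$.

For indistinguishable scenarios, Theorem 1 now gives $p=q=-d\,e^{-t}$, with $d$ in the right side of (13). By (6), $x'(0)-x(0)=d$.

Conversely, given such a $d$, put $x'(0)=x(0)+d$ and

$$
h_i'(t,x)=h_i(t,x-d_ie^{-t})+(H^{-1}d)_i\,e^{-t}. \tag{16}
$$

These are masks. By (15), under any attack the solution for $\Sigma'$ is

$$
x'=x+d\,e^{-t},\quad y'=y+H^{-1}d\,e^{-t},\quad \zeta'=\zeta-d\,e^{-t},\quad u'=u-d\,e^{-t}.
$$

Thus $y_o'=y_o$ for $o\in\mathcal O$, which proves (13). For the last assertion, let $d$ be an integer multiple of $\Delta$ times column $l$ of $H$. ∎

**Remark 6 (Comparison and sharpness).** For the standard protocol $u_i=\zeta_i$, Theorem 1 and (16) give (13) with $\mathbb R^N$ in place of $\Delta\mathbb Z^N$. The resilient controller retains exactly the lattice points of that subspace.

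Time invariance cannot be dropped from Theorem 3. Replace the equation for $\sigma_i$ by the clock $\dot\sigma_i=1$. The proof of Theorem 4(a) still applies, and (15) now holds for all real $n$, so the whole subspace is hidden.

**Remark 7 (Random masks).** For additive masks $h_i=x+\gamma_ie^{-t}$, formula (16) only replaces $\gamma$ by $\gamma+H^{-1}d-d$. Let the $\gamma_i$ be independent Laplace variables of scale $\beta$, and let $d$ belong to (13). Under any attack, the probability of any event determined by the tapped signals changes by a factor of at most $\exp(\|H^{-1}d-d\|_1/\beta)$ when $x(0)$ is replaced by $x(0)+d$.

**Remark 8 (Scope of the construction).** The bound in Theorem 4(a) is independent of the attack and the scenario. No uniformity is claimed for the transient or the entry time. The gain in (4) diverges once triggered, and (13) relies on exact arithmetic. The controller establishes what is possible in model (1) and has not been tested on hardware.

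## IV. Four-Converter Example

Consider the ring $1$–$2$–$3$–$4$–$1$ with unit weights and coupling gains. Only converter 1 is pinned, with $g_1=1$. The adversary reads everything that converter 1 sends or receives, so $\mathcal O=\{1,2,4\}$. The condition $(H^{-1}d)_o=0$ for $o\in\mathcal O$ says that $d$ is a multiple of the third column of $H$, which is $d^*=(0,-1,2,-1)^{\rm T}$. Theorems 3 and 4 and Remark 6 give the following.

| Protocol | Time-invariant | Resilient | Uncertainty set |
|---|---|---|---|
| Standard, $u_i=\zeta_i$ | yes | no | $\mathbb R\,d^*$ |
| (3), (4) | yes | yes | $\Delta\mathbb Z\,d^*$ |
| (3), (4) with $c_3=\sqrt2$ | yes | yes | $\{0\}$ |
| (3), (4) with $\dot\sigma_i=1$ | no | yes | contains $\mathbb R\,d^*$ |

In the third row, the relevant column is $(0,-1,2\sqrt2,-1)^{\rm T}$, and no nonzero multiple of it lies in $\Delta\mathbb Z^4$. This illustrates Theorem 3(c). By Theorem 3, no regular protocol satisfying Assumption 2 is time-invariant and resilient and also hides a segment of $\mathbb R\,d^*$.

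## V. Conclusion

In the masked consensus model of a DC MG, perfect privacy against an injecting eavesdropper requires a translation symmetry of each controller. Among regular time-invariant controllers, a continuum of such symmetries forces linearity, and a linear controller fails against fast exponential attacks. A resilient protocol in this class can therefore hide initial states only within a lattice, whatever smooth vanishing masks it uses. A periodic filter attains this limit at any spacing for integer network data, and a clock removes the limit. Quantitative limits for noisy observations, and extensions to the full electrical model, remain open.
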